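# Ill-conditioned Normalizations in Lift-and-Project Methods. Sharp Bounds for Finite Convergence

Claude

*Autonomous unpublished manuscript*

The lexicographic Lift-and-Project (L&P) algorithm is known to be finite when the left-hand side of its cuts is normalized by a fixed convex body with the origin in its interior. We determine how this result depends on the ratio $\kappa$ between the outer and inner radii of the body, for bounded feasible mixed 0-1 programs with a fixed number $n\ge 3$ of variables. For a fixed body, the worst-case number of cuts generated at one face of a disjunctive polytope is of order $\kappa^{n/2-1}$, whereas the known angle argument gives $O(\kappa^{n-1})$. If the body may change, with ratio at most $\kappa_i$ for the $i$-th cut on each variable ($i$ large), termination is guaranteed if and only if $\sum_i\kappa_i^{-n/2}=\infty$. Both lower bounds use a particular choice among optimal vertices. We also show that if $(\kappa_i)$ is nondecreasing and $\sum_i\kappa_i^{-n/3}<\infty$, there are a problem and an admissible sequence of norms for which the algorithm never stops, however ties are broken.

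**Keywords:** Lift-and-Project, normalization, cutting planes, finite convergence, lower bounds.

**AMS Subject classification:** 90C11, 90C25, 52A27

## 1. Introduction and Motivation

We are concerned with mixed 0-1 programs of the form

$$
\begin{cases}\min\ c^\top x\\ \quad x\in K\\ \quad x_j\in\{0,1\},\ j=1,\dots,p,\end{cases}\tag{1}
$$

where $K\subseteq[0,1]^p\times\mathbb R^{n-p}$. Throughout, $K$ is a polytope, (1) is feasible, and $n\ge3$.

The Lift-and-Project (L&P) algorithm of Balas, Ceria and Cornuéjols [1] solves (1) by adding cuts $\alpha^\top x\ge\beta$. Each cut is a most violated valid inequality for a disjunctive polytope, subject to a *normalization*. We consider normalizations $\alpha\in C$, where $C$ is compact and convex and $0\in\operatorname{int}C$.

For polyhedral $C$, finite convergence follows by counting bases [1]. It was extended to arbitrary norms by Soares [12], in line with Boyd's work on Fenchel cuts [2], and to general convex sets by Rey and Sagastizábal [11]. General normalizations have since reappeared in decomposition methods [5,7], and Boyd's lemma is still used to prove finiteness [10].

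The argument in the convex case rests on one estimate [11, Lemma 5.5]. Two cuts generated at the same face make an angle of at least $\pi/2-\theta_C$, where $\kappa(C)=1/\cos\theta_C$ is the ratio between the outer and inner radii of $C$. Packing caps on the unit sphere then gives $O(\kappa(C)^{n-1})$ cuts per face. The same packing allows $C$ to change along the iterations, provided that nondecreasing bounds $\kappa_i$ on the ratios satisfy $\sum_i\kappa_i^{-(n-1)}=\infty$. Remark 5.7 in [11] raises the issue of how significant $\theta_C$ is, and suggests optimizing it over all scalar products.

In this paper we find exactly how far both consequences of the angle estimate can be improved.

- For a fixed set, the worst-case number of cuts per face is of order $\kappa^{n/2-1}$, with constants depending only on $n$ (Theorem 4.1 and Example 4.2). The order is the same after optimizing over scalar products.
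- For varying sets, termination is guaranteed precisely when $\sum_i\kappa_i^{-n/2}=\infty$ (Theorem 5.1). Thus $\kappa_i=i^{2/n}$ is safe and no larger power is. The failure occurs already for ellipsoids.
- These two lower bounds select an optimal vertex of largest norm, as the algorithm in [11] permits. Failure does not need this freedom: if $(\kappa_i)$ is nondecreasing and $\sum_i\kappa_i^{-n/3}<\infty$, a suitable sequence of norms makes *every* run infinite (Theorem 5.3).

All our examples use the same polytope, with one binary variable and $2n-1$ constraints.

Some of our tools are classical. Adding a unit ball to a convex set, so that a cap of height $d$ has width at least of order $\sqrt d$, goes back to Dudley [4] and Bronshtein and Ivanov [3]. Kamenev [9] analyzed adaptive polyhedral approximation by related volume estimates. Those works approximate a given body, while here the cuts need not approach any prescribed set and the iterates may be at any distance from the face. The use of a flat optimal face to slow down a cutting-planes method comes from Nemirovski's example for Kelley's method, see [6, Chapter XV].

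Section 2 describes the algorithm and our model problem. Section 3 contains the volume estimate that replaces the angle estimate. Fixed normalizations are treated in Section 4, and varying ones in Section 5.

### 1.1. Notation and tools from Convex Analysis

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $\omega_n$ for the volume of $B$ in $\mathbb R^n$. Recall that $\omega_{n-2}=n\omega_n/(2\pi)$.

A *normalization set* is a compact convex set $C\subset\mathbb R^n$ with $0\in\operatorname{int}C$. For such a set,

- the *support function* is $\sigma_C(v):=\max\{\alpha^\top v:\alpha\in C\}$;
- the *condition number* is $\kappa(C):=\min\{R/r: rB\subseteq C\subseteq RB,\ r>0\}$;
- the condition number for the best scalar product is $\kappa^*(C):=\inf_T\kappa(TC)$, over all invertible matrices $T$;
- the *asymmetry* is $\lambda(C):=\min\{\lambda\ge1:-C\subseteq\lambda C\}$.

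These quantities satisfy

$$
\lambda(C)\le\kappa^*(C)\le\min\{\kappa(C),\ \sqrt n\,\lambda(C)\}.\tag{2}
$$

Indeed, $\lambda(C)=\lambda(TC)\le\kappa(TC)$ for every $T$. Moreover, John's theorem [8] gives a centered ellipsoid $E$ with $E\subseteq C\cap(-C)\subseteq\sqrt nE$, and then $E\subseteq C\subseteq\sqrt n\,\lambda(C)E$.

## 2. The Lift-and-Project algorithm

For a polytope $L\subseteq K$, let $P_j(L):=\operatorname{conv}\{x\in L:x_j\in\{0,1\}\}$. A cut obtained from the disjunction on $x_j$ is a *$j$-cut*. We denote by $K_j^k$ the set of points of $K$ satisfying all $i$-cuts with $i\le j$ generated before iteration $k$, and we put $K^k:=K^k_p$. The following is the scheme of [1] and [11, Section 5], with a normalization in $\alpha$ that may depend on the iteration.

**L&P algorithm.** For $k=1,2,\dots$:

1. *LP resolution.* Choose an optimal extreme point $x^k$ of $\min\{c^\top x:x\in K^k\}$. Stop if $x^k$ is feasible for (1).
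2. *Cut generation.* Let $j\le p$ be the largest index with $0<x^k_j<1$, and set $P^k:=P_j(K^k_{j-1})$. Given a normalization set $C_k$, choose a solution $(\alpha^k,\beta^k)$ of
$$
\max\{\beta-\alpha^\top x^k:\ \alpha\in C_k,\ \ \alpha^\top x\ge\beta\ \text{ for all }x\in P^k\}.\tag{3}
$$
3. *Update.* Add the $j$-cut ${\alpha^k}^\top x\ge\beta^k$. □

A *run* is any sequence of choices complying with these rules. Feasible points of (1) satisfy all cuts. Hence $P^k\neq\emptyset$, and a run that stops has solved (1).

The next two facts are known [1,11]. We include the short proofs.

**Proposition 2.1.** In the Cut generation step, $x^k\notin P^k$.

*Proof.* Let $G:=\{x:x_i=x_i^k\text{ for }j<i\le p\}$. For $j<i\le p$, a point of $K^k_{i-1}\cap G$ belongs to $P_i(K^l_{i-1})$ for all $l\le k$, so it satisfies every $i$-cut generated so far. Therefore $K^k_j\cap G=K^k\cap G$. This set is a face of $K^k_j$ having $x^k$ as an extreme point, so $x^k$ is extreme in $K^k_j$.

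Since $P^k\subseteq P_j(K^l_{j-1})$ for $l\le k$, we also have $P^k\subseteq K^k_j$. If $x^k$ were in $P^k$, it would be extreme in $P^k$, and $x^k_j$ would be 0 or 1. □

Let $\hat x^k$ minimize $\sigma_{C_k}(x-x^k)$ over $x\in P^k$, put $v^k:=\hat x^k-x^k$, and let $F^k$ be the smallest face of $P^k$ containing $\hat x^k$. Cuts $i$ and $k$ are generated *at the same face* if $P^i=P^k$ and $F^i=F^k$.

**Proposition 2.2.** Cut $k$ is violated by $x^k$ and is tight on $F^k$. Moreover,

$$
{\alpha^k}^\top v^k=\sigma_{C_k}(v^k)>0,\qquad {\alpha^i}^\top v^k\le0\quad\text{for every earlier cut } i\text{ at the same face.}\tag{4}
$$

*Proof.* By the minimax theorem, the optimal value of (3) is $\sigma_{C_k}(v^k)$, which is positive by Proposition 2.1. Hence equality holds throughout

$$
\beta^k-{\alpha^k}^\top x^k\le{\alpha^k}^\top v^k\le\sigma_{C_k}(v^k).
$$

In particular, the cut is tight at $\hat x^k\in\operatorname{ri}F^k$, and so on all of $F^k$. For an earlier cut $i$ at the same face, ${\alpha^i}^\top\hat x^k=\beta^i\le{\alpha^i}^\top x^k$. □

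### 2.1. A model problem

Our lower bounds use $p=1$ and the pyramid

$$
K=\{x\in\mathbb R^n:\ x_1\le\tfrac12,\ \ -x_1\le x_i\le x_1,\ i=2,\dots,n\}.\tag{5}
$$

If nonnegative variables are preferred, one can translate $x_2,\dots,x_n$, which does not affect a normalization in $\alpha$.

Here $P^k=\{0\}$ for all $k$, and the optimal value of (1) is 0. Problem (3) gives $\beta^k=0$, with $\alpha^k$ maximizing $-\alpha^\top x^k$ over $C_k$. Define

$$
Q_k:=\{z\in[-1,1]^{n-1}:\ {\alpha^i}^\top(1,z)\ge0\text{ for }i<k\}.
$$

As long as $Q_k\ne\emptyset$, we have $K^k=\{s(1,z):0\le s\le\frac12,\ z\in Q_k\}$. We use two objective functions.

- **(A)** $c^\top x=-x_1$. The optimal extreme points are the points $\frac12(1,z)$ with $z$ a vertex of $Q_k$.
- **(B)** $c^\top x=x_n-2x_1$. The optimal solutions are the points $\frac12(1,z)$ where $z$ minimizes the last coordinate over $Q_k$.

In both cases, while $Q_k\neq\emptyset$ the algorithm does not stop and the LP value is at most $-\frac12$. Note also that $\|(1,z)\|\le\sqrt n$ on $Q_k$.

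## 3. A volume estimate

The angle argument uses (4) for one pair of cuts at a time. However, a single vector $v^k$ separates $\alpha^k$ from *all* its predecessors at the face. The following lemma exploits this.

**Lemma 3.1.** Let $a_1,\dots,a_N$ and $u_1,\dots,u_N$ be unit vectors in $\mathbb R^n$, and let $\eta>0$. Suppose that

$$
d_k:=a_k^\top u_k>0,\qquad a_i^\top u_k\le0\ \text{ for }i<k,\qquad a_i^\top u_k\le\eta\ \text{ for all }i,k.
$$

Then $\sum_k d_k^{n/2}\le n8^n\eta$.

*Proof.* Define

$$
V_k:=\operatorname{conv}\{0,u_k,\dots,u_N\}+B,\qquad E_k:=\{x\in V_k:a_k^\top x>1\}.
$$

For $l>k$ we have $a_k^\top x\le1$ on $V_l$, so the sets $E_k$ are pairwise disjoint. Since $a_k^\top x\le1+\eta$ on $V_1$, they all lie in $V_1\setminus(1+\eta)^{-1}V_1$. As $0\in V_1\subseteq2B$,

$$
\sum_k\operatorname{vol}E_k\le\bigl(1-(1+\eta)^{-n}\bigr)2^n\omega_n\le n\eta\,2^n\omega_n .
$$

It remains to show that $\operatorname{vol}E_k\ge4^{-n}\omega_nd_k^{n/2}$. We drop the index $k$.

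If $d\ge\frac12$, then $E$ contains the open ball with center $u+(1-d/2)a$ and radius $d/2\ge\frac14$, which suffices.

If $d<\frac12$, consider the points $x=tu+\xi a+y$ with

$$
\tfrac12\le t\le1,\qquad1-\tfrac d2<\xi\le1-\tfrac d4,\qquad y\perp a,u,\qquad\|y\|^2\le\tfrac d4 .
$$

They satisfy $\|\xi a+y\|\le1$ and $a^\top x=td+\xi>1$, so they belong to $E$. They fill a volume

$$
\sqrt{1-d^2}\cdot\frac12\cdot\frac d4\cdot\omega_{n-2}\Bigl(\frac d4\Bigr)^{n/2-1}\ \ge\ \frac{\sqrt3\,n}{8\pi}\,2^{-n}\omega_nd^{n/2}.
$$

For $n\ge3$ we have $\sqrt3\,n/(8\pi)\ge1/8\ge2^{-n}$, and the result follows. □

**Corollary 3.2.** In any run, the cuts generated at one face satisfy $\sum_k\kappa(C_k)^{-n/2}\le n8^n$.

*Proof.* Take $a_k:=\alpha^k/\|\alpha^k\|$ and $u_k:=v^k/\|v^k\|$. By (4), $d_k=\sigma_{C_k}(u_k)/\|\alpha^k\|\ge1/\kappa(C_k)$. Apply Lemma 3.1 with $\eta=1$ to each finite subfamily. □

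## 4. Fixed normalization sets

When $C_k=C$ for all $k$, the inequality ${\alpha^i}^\top v^k\le\sigma_C(v^k)$ holds for later cuts $i$ as well. This allows a small $\eta$ in Lemma 3.1, and saves a factor $\kappa$.

**Theorem 4.1.** Suppose that $C_k=C$ for all $k$. In any run, the number of cuts generated at one face is at most

$$
24\,n\,12^n\,\kappa^*(C)^{n/2-1}.
$$

For $p=1$, the total number of cuts is at most this quantity times the number of nonempty faces of $P_1(K)$.

*Proof.* We use only (4) and the fact that $\alpha^k\in C$. Both are preserved when $(C,\alpha^k,v^k)$ is replaced by $(TC,T\alpha^k,T^{-\top}v^k)$. So it suffices to prove the bound with $\kappa$ in place of $\kappa^*(C)$, assuming $B\subseteq C\subseteq\kappa B$.

Define $a_k$ and $u_k$ as in Corollary 3.2, and note that $1\le\sigma_C(u_k)\le\|\alpha^k\|\le\kappa$. Assign cut $k$ to the class $(l,m)\in\mathbb Z^2$ if

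$$
2^l\le\sigma_C(u_k)<2^{l+1}\qquad\text{and}\qquad2^m\le\|\alpha^k\|<2^{m+1}.
$$

Then $l\ge0$ and $m\le\log_2\kappa$. For $i,k$ in this class,

$$
d_k\ge2^{l-m-1}\qquad\text{and}\qquad a_i^\top u_k\le\frac{\sigma_C(u_k)}{\|\alpha^i\|}\le2^{l-m+1}.
$$

Put $s:=n/2-1\ge\frac12$. By Lemma 3.1, the class contains at most $n8^n2^{n/2+1}2^{(m-l)s}$ cuts. Summing the geometric series in $l$ and $m$ gives at most

$$
n8^n2^{n/2+1}(1-2^{-s})^{-2}\kappa^s\le24\,n\,12^n\kappa^s
$$

cuts. For the last assertion, note that $P^k=P_1(K)$ for all $k$ when $p=1$. □

The exponent cannot be lowered. In the next example, the normalization makes the algorithm approximate a ball of dimension $n-1$ that has nothing to do with the problem.

**Example 4.2.** Consider (5) with objective (A). Given $\kappa\ge8\sqrt n$, let $\varepsilon:=2/\kappa$ and

$$
C:=\operatorname{conv}(\varepsilon B\cup\Delta),\qquad\Delta:=\{(\tfrac12,-w):w\in\mathbb R^{n-1},\ \|w\|\le1\}.
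$$

Since $\varepsilon B\subseteq C\subseteq2B$, we have $\kappa(C)\le\kappa$. We claim that a run which always selects a vertex $z_k$ of $Q_k$ of largest norm generates at least

$$
\Bigl(\frac{\kappa}{32\sqrt n}\Bigr)^{n/2-1}\tag{6}
$$

cuts, all at the face $\{0\}$.

Let $\rho:=\frac12+2\varepsilon\sqrt n\le1$, and suppose that $\|z_k\|\ge\rho$. The maximum of $-\alpha^\top(1,z_k)$ over $\varepsilon B$ is at most $\varepsilon\sqrt n$. Its maximum over $\Delta$ is $\|z_k\|-\frac12\ge2\varepsilon\sqrt n$, attained only at $w_k:=z_k/\|z_k\|$. Hence the cut is $w_k^\top z\le\frac12$. It keeps $0$ in $Q_{k+1}$, so the run continues.

By Theorem 4.1, there is a first $N$ such that $\|z_{N+1}\|<\rho$. The sphere $\{\|z\|=\rho\}$ lies in the cube and misses $Q_{N+1}$. Thus each of its points satisfies $w_k^\top z>\frac12$ for some $k\le N$, and then

$$
\|z-\rho w_k\|^2<2\rho(\rho-\tfrac12)\le4\varepsilon\sqrt n.
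$$

Projecting onto $\mathbb R^{n-2}$, we see that $N$ balls of radius $2(\varepsilon\sqrt n)^{1/2}$ cover a ball of radius $\frac12$. Comparing volumes gives $N\ge(16\varepsilon\sqrt n)^{-(n-2)/2}$, which is (6). □

**Remark 4.3.** By (2), for fixed $n$ the worst-case number of cuts per face has order $\kappa^{n/2-1}$ under each of the three restrictions $\kappa(C)\le\kappa$, $\kappa^*(C)\le\kappa$ and $\lambda(C)\le\kappa$. So optimizing over scalar products, as suggested in [11, Remark 5.7], does yield a parameter that governs the worst case. Up to a factor $\sqrt n$, this parameter is the asymmetry of $C$ about the origin.

## 5. On the convergence with varying normalizations

### 5.1. The exact threshold

**Theorem 5.1.** Let $(\kappa_i)$ be a sequence in $[1,\infty)$.

(i) Suppose that $\sum_i\kappa_i^{-n/2}=\infty$. Consider a run on any problem (1) such that, for each $j$ and all sufficiently large $i$, the normalization set of the $i$-th $j$-cut has condition number at most $\kappa_i$. Then the run is finite.

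(ii) Suppose that $\sum_i\kappa_i^{-n/2}<\infty$. Then (5) with objective (A) has an infinite run in which every $C_k$ is a centered ellipsoid, and $\kappa(C_k)\le\kappa_k$ for all sufficiently large $k$. The LP value is always $-\frac12$, while the optimal value is 0.

For part (ii) we need an ellipsoid that selects a prescribed cut. The BFGS update of the identity provides one.

**Lemma 5.2.** Let $a,u$ be unit vectors with $d:=a^\top u>0$. There is a centered ellipsoid $E$ with $\kappa(E)\le2/d$ such that $a$ is the unique maximizer of $\alpha^\top u$ over $\alpha\in E$.

*Proof.* The matrix $aa^\top-uu^\top$ has rank at most two and trace zero, and its square has trace $2(1-d^2)$. So the extreme eigenvalues of $H:=I+aa^\top-uu^\top$ are $1\pm\sqrt{1-d^2}>0$. For $E:=H^{1/2}B$ we obtain $\kappa(E)=(1+\sqrt{1-d^2})/d$. The maximizer is $Hu/\sqrt{u^\top Hu}$, which equals $a$ because $Hu=da$. □

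*Proof of Theorem 5.1.* (i) Suppose the run is infinite, and let $j$ be the least index with infinitely many $j$-cuts. Then $K^k_{j-1}$ is eventually constant, so all but finitely many $j$-cuts come from one polytope. This polytope has finitely many faces, and Corollary 3.2 yields $\sum_i\kappa_i^{-n/2}<\infty$, a contradiction.

(ii) Let $\varepsilon_k:=\min\{2n/\kappa_k,\eta\}$. By dominated convergence, we can take $\eta\in(0,1]$ so small that

$$
\omega_{n-2}(2\sqrt n)^{n/2-1}\sum_k\varepsilon_k^{n/2}<2^{n-1}.\tag{7}
$$

Suppose that $Q_k$ has positive volume. Choose a vertex $z_k$ of largest norm $\rho_k\in(0,\sqrt{n-1}]$, and put $w_k:=z_k/\rho_k$ and $\alpha:=(\rho_k-\varepsilon_k,-w_k)$. Then $-\alpha^\top(1,z_k)=\varepsilon_k$, and both $\alpha$ and $(1,z_k)$ have norm at most $\sqrt n$.

Apply Lemma 5.2 to the unit vectors in the directions $\alpha$ and $-(1,z_k)$. We obtain an ellipsoid $C_k$ with $\kappa(C_k)\le2n/\varepsilon_k$, for which the cut is

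$$
w_k^\top z\le\rho_k-\varepsilon_k .
$$

Since $Q_k\subseteq\rho_kB$, the part removed from $Q_k$ lies in a cylinder of height $\varepsilon_k$ and radius $\sqrt{2\rho_k\varepsilon_k}$. Its volume is therefore at most the $k$-th term on the left of (7). As $\operatorname{vol}Q_1=2^{n-1}$, all the sets $Q_k$ have positive volume, and the run is infinite. Finally, $\kappa_k\to\infty$, so $2n/\varepsilon_k=\kappa_k$ for large $k$. □

### 5.2. Failure for every choice of LP solutions

The preceding run chooses its vertices from a large optimal face. We now remove this freedom, at the price of a different exponent.

**Theorem 5.3.** Let $(\kappa_k)$ be a nondecreasing sequence in $[1,\infty)$ with $\sum_k\kappa_k^{-n/3}<\infty$. There are normalization sets $C_k=-C_k$, fixed in advance and with $\kappa(C_k)\le\kappa_k$ for all sufficiently large $k$, such that every run on (5) with objective (B) is infinite. All LP values are at most $-\frac12$, while the optimal value is 0.

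**Remark 5.4.** We first describe the idea. Think of the objective on $Q_k\subset\mathbb R^D$, $D=n-1$, as a height. Horizontal cuts of depth $\varepsilon$, which we call *floors*, can be made about $1/\varepsilon$ times. Tilting a floor very slightly imposes any objective we like on the other $D-1$ coordinates.

Each floor can therefore start a new copy of the construction, in dimension $D-1$, inside a small cap of a paraboloid. There is room for about $h^{-D/2}$ caps of height $h$, so we take $h=\varepsilon^{2/D}$. If dimension $D$ yields $\varepsilon^{-e_D}$ cuts, this gives $e_D=1+(1-2/D)e_{D-1}$. With $e_2=1$, the solution is $e_D=(D+1)/3$.

To make this precise, write points of $\mathbb R^D$ as $z=(y,t)\in\mathbb R^{D-1}\times\mathbb R$. In any dimension, $t(z)$ denotes the last coordinate of $z$. Split a paraboloid into a cap and its remainder:

$$
W_D:=\{\|y\|^2\le t\le1\},\qquad G_D:=\{t\ge\max(1,\|y\|^2)\}.
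$$

**Definition 5.5.** Let $R\ge1$. A finite or infinite sequence of affine functions $f_k$ on $\mathbb R^D$ and *witness* points $w_k$ is *$R$-forcing with depths* $\varepsilon_k$ if, for every $k$:

- (F1) $|f_k(z)|\le1+\|z\|$ for all $z$, and $f_k\ge0$ on $G_D$;
- (F2) $w_k\in W_D$, and $f_i(w_k)\ge0$ for all $i<k$;
- (F3) if $\|z\|\le R$, $t(z)\le t(w_k)$, and $f_i(z)\ge0$ for all $i<k$, then $f_k(z)\le-\varepsilon_k$.

These properties are preserved by decreasing the depths or passing to an initial segment.

**Proposition 5.6.** For every $D\ge2$ there is $c_D\in(0,1]$ with the following property. If $R\ge1$ and $(\varepsilon_k)$ is a finite or infinite nonincreasing positive sequence with $\sum_k\varepsilon_k^{(D+1)/3}\le c_D$, then there is an $R$-forcing sequence in $\mathbb R^D$ with depths $\varepsilon_k$.

*Proof.* For $D=2$, take $c_2:=1$, $f_k(z):=t(z)-\sum_{i\le k}\varepsilon_i$ and $w_k:=(0,\sum_{i<k}\varepsilon_i)$.

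Let $D\ge3$ and assume the result for $D-1$. Put $e:=(D+1)/3$ and, for integers $q\ge1$,

$$
h_q:=4^{-q},\qquad\gamma_q:=2^{-qD},\qquad L_q:=\bigl\lfloor c_{D-1}(h_q/\gamma_q)^{D/3}\bigr\rfloor .
$$

Take a finite or infinite list of *layers*, each with a *type* $q\ge1$, such that the sum of the numbers $h_q$ over all layers is at most 1. Steps 1–3 build a forcing sequence from any such list. Step 4 chooses the list.

*Step 1. The caps.* A layer of type $q$ contains one *group* for each point

$$
\zeta\in2^{1-q}\{0,1,\dots,2^q-1\}^{D-2}.
$$

It thus has $2^{q(D-2)}=h_q/\gamma_q$ groups. Order all groups layer by layer, arbitrarily within a layer.

Consider a group $g$ of type $q$ with point $\zeta$. Write $h:=h_q$, and let $\tau_0$ be the sum of the $h$-values of all earlier layers. For $y\in\mathbb R^{D-1}$ write $24D\,y=(v,\tau)\in\mathbb R^{D-2}\times\mathbb R$. Define the affine bijection $\varphi_g=(\xi_g,s_g)$ of $\mathbb R^{D-1}$ by

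$$
\xi_g(y):=\frac{v-\zeta}{\sqrt h},\qquad s_g(y):=\frac{\tau-\tau_0-2\zeta^\top v+\|\zeta\|^2}{h}.
$$

Then

$$
h\bigl(s_g-\|\xi_g\|^2\bigr)=\tau-\tau_0-\|v\|^2.\tag{8}
$$

On the cap $Y_g:=\varphi_g^{-1}(W_{D-1})$ we have $\|v-\zeta\|\le\sqrt h$ and $\tau_0\le\tau-\|v\|^2\le\tau_0+h\le1$. Hence $\|v\|\le3\sqrt D$ and $0\le\tau\le10D$, which gives

$$
\|y\|\le\tfrac12\quad\text{on }Y_g.\tag{9}
$$

We claim that

$$
\varphi_g(Y_{g'})\subseteq G_{D-1}\quad\text{whenever }g'\text{ comes after }g.\tag{10}
$$

Let $y\in Y_{g'}$. If the two groups are in the same layer, (8) gives $s_g(y)\ge\|\xi_g(y)\|^2$. Also $\|\xi_g(y)\|\ge1$, because their grid points are at least $2\sqrt h$ apart. If $g'$ is in a later layer, then $\tau-\|v\|^2\ge\tau_0+h$, and (8) gives $s_g(y)\ge1+\|\xi_g(y)\|^2$. This proves (10).

The coefficients of $h\varphi_g$ are bounded in terms of $D$ only. So there is $M\ge1$, depending only on $D$, such that

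$$
h\bigl(1+\|\varphi_g(y)\|\bigr)\le M(1+\|y\|)\quad\text{for all }g\text{ and }y.\tag{11}
$$

*Step 2. The cuts.* The sum of the numbers $\gamma_q$ over all groups equals the sum of the numbers $h_q$ over all layers, so it is at most 1. We can therefore assign to the groups, in increasing order, consecutive closed intervals $I_g\subseteq[\frac14,\frac12]$ of lengths $\gamma_q/4$. Let $T_g$ be the midpoint of $I_g$.

Fix a group $g$ of type $q$, and write $\gamma:=\gamma_q$. Choose $R_g\ge1$ with $\|\varphi_g(y)\|\le R_g$ whenever $\|y\|\le R$. By induction, there is an $R_g$-forcing sequence $(\tilde f_i,\tilde w_i)$, $i=1,\dots,L_q$, in $\mathbb R^{D-1}$ with all depths equal to $\gamma/h$. It is empty if $L_q=0$.

Let $\eta_g>0$ be so small that

$$
\eta_g|s_g(y)|\le\frac{\gamma}{16}\cdot\frac{1+\|y\|}{1+R}\quad\text{for all }y.\tag{12}
$$

We may decrease $\eta_g$ further in Step 3. The group consists of the floor

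$$
f_{g,0}(y,t):=t-T_g-\eta_gs_g(y),\qquad w_{g,0}:=\bigl(\varphi_g^{-1}(0),\ T_g-\gamma/8\bigr),
$$

followed, for $i=1,\dots,L_q$, by

$$
f_{g,i}(y,t):=h\tilde f_i(\varphi_g(y))+8Mf_{g,0}(y,t),\qquad w_{g,i}:=\bigl(\varphi_g^{-1}(\tilde w_i),\ T_g+\eta_g\,t(\tilde w_i)\bigr).
$$

Concatenate the groups in their order.

*Step 3. After division of all functions by $17M$, the sequence is $R$-forcing, and a cut of type $q$ has depth $\gamma_q/\Lambda$, where $\Lambda:=272M$.*

(F1). By (12), $|f_{g,0}(z)|\le2(1+\|z\|)$. Together with (11) and (F1) for $\tilde f_i$, this gives $|f_{g,i}(z)|\le17M(1+\|z\|)$.

On $G_D$ we have $t\ge1$ and $1+\|y\|\le2t$. Hence $f_{g,0}\ge t-\frac12-\frac t8\ge\frac t4$, while $h\tilde f_i(\varphi_g(y))\ge-2Mt$. So all functions of the group are nonnegative on $G_D$.

(F2). By (9) and (12), the witnesses of group $g$ lie in $Y_g\times I_g\subseteq W_D$. Within the group, $f_{g,0}(w_{g,k})=0$ for $k\ge1$, and so $f_{g,i}(w_{g,k})=h\tilde f_i(\tilde w_k)\ge0$ for $1\le i<k$.

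Now let $(y,t)$ be a witness of a later group. Then $t\ge T_g+\gamma/8$ and $\|y\|\le R$, so $f_{g,0}(y,t)\ge0$ by (12). Also $\tilde f_i(\varphi_g(y))\ge0$, by (10) and (F1) for $\tilde f_i$. Thus every function of group $g$ is nonnegative at $(y,t)$.

(F3). If $\|z\|\le R$ and $t(z)\le T_g-\gamma/8$, then $f_{g,0}(z)\le-\gamma/16$ by (12). This settles the floor.

Fix $1\le k\le L_q$. We claim that, for all sufficiently small $\eta_g$, the conditions

$$
\|z\|\le R,\qquad t(z)\le t(w_{g,k}),\qquad f_{g,i}(z)\ge0\ \text{ for }0\le i<k\tag{13}
$$

imply $f_{g,k}(z)\le-\gamma/16$. Otherwise there are values $\eta_g\to0$ and corresponding points $z=(y,t)$ satisfying (13) with $f_{g,k}(z)>-\gamma/16$. For these points,

$$
0\le f_{g,0}(z)\le\eta_g\bigl(t(\tilde w_k)-s_g(y)\bigr).
$$

Hence $s_g(y)\le t(\tilde w_k)$ and $f_{g,0}(z)\to0$. A cluster point $\tilde z$ of the points $\varphi_g(y)$ then satisfies

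$$
\|\tilde z\|\le R_g,\qquad t(\tilde z)\le t(\tilde w_k),\qquad\tilde f_i(\tilde z)\ge0\ \ (1\le i<k),\qquad h\tilde f_k(\tilde z)\ge-\gamma/16.
$$

But (F3) in dimension $D-1$ gives $h\tilde f_k(\tilde z)\le-\gamma$, a contradiction.

The group is finite and (13) involves no other group. So one choice of $\eta_g$ serves for all $k$, independently of the other groups.

*Step 4. Choice of the layers.* A layer of type $q$ contains

$$
2^{q(D-2)}(L_q+1)\ \ge\ c_{D-1}2^{q(D-2)(D+3)/3}\ =\ c_{D-1}h_q\gamma_q^{-e}\tag{14}
$$

cuts. Set $c_D:=\frac12c_{D-1}(2^D\Lambda)^{-e}$, and let $(\varepsilon_k)$ be as in the statement. Then $\Lambda\varepsilon_k\le\gamma_1$ for all $k$. Let $q(k)\ge1$ be the integer with $\gamma_{q(k)+1}<\Lambda\varepsilon_k\le\gamma_{q(k)}$. It is nondecreasing in $k$, and the number $N_q$ of indices with $q(k)=q$ is finite.

Take $\lceil N_q\gamma_q^e/(c_{D-1}h_q)\rceil$ layers of type $q$, listed by increasing $q$. The sum of their $h$-values is at most

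$$
\frac1{c_{D-1}}\sum_qN_q\gamma_q^e+\sum_{q\ge1}4^{-q}\ \le\ \frac{(2^D\Lambda)^e}{c_{D-1}}\sum_k\varepsilon_k^e+\frac13\ <\ 1,
$$

so Steps 1–3 apply. By (14), there are at least $N_q$ cuts of each type $q$. Therefore the $k$-th cut exists and has type at most $q(k)$. Its depth is at least $\gamma_{q(k)}/\Lambda\ge\varepsilon_k$. Discarding any surplus cuts at the end completes the induction. □

*Proof of Theorem 5.3.* Let $D:=n-1$ and $\varepsilon_k:=\min\{3\sqrt n/\kappa_k,\eta\}$, with $\eta\in(0,1]$ so small that $\sum_k\varepsilon_k^{n/3}\le c_D$. Proposition 5.6 gives a $\sqrt n$-forcing sequence $(f_k,w_k)$ with these depths.

Define $\bar\alpha^k$ by $f_k(z)=(\bar\alpha^k)^\top(1,z)$. By (F1), $\|\bar\alpha^k\|\le\sqrt2$. Put

$$
C_k:=\operatorname{conv}\Bigl(\frac{\varepsilon_k}{2\sqrt n}B\ \cup\ \{\bar\alpha^k,-\bar\alpha^k\}\Bigr).
$$

Then $\kappa(C_k)\le3\sqrt n/\varepsilon_k$, and this bound equals $\kappa_k$ for large $k$.

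Consider any run, and suppose inductively that $\alpha^i=\bar\alpha^i$ for $i<k$. Since $W_D\subseteq[-1,1]^D$, (F2) gives $w_k\in Q_k$. So the run does not stop at iteration $k$, and $x^k=\frac12(1,z)$ with $z\in Q_k$ and $t(z)\le t(w_k)$.

By (F3), the linear function $\alpha\mapsto-\alpha^\top(1,z)$ is at least $\varepsilon_k$ at $\bar\alpha^k$. It is negative at $-\bar\alpha^k$, and at most $\varepsilon_k/2$ on the ball defining $C_k$. Hence $(\bar\alpha^k,0)$ is the unique solution of (3). This completes the induction, and the statement on LP values follows from Section 2.1. □

## 6. Concluding Remarks

For normalizations in $\alpha$, the exponent $n-1$ given by the angle argument can be replaced by $n/2-1$ for a fixed set and by $n/2$ for varying sets. Neither can be lowered as long as the algorithm may use any optimal vertex. In particular, a variable-metric version of the algorithm remains finite if the axis ratio of the $i$-th ellipsoid used for each variable is $O(i^{2/n})$.

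We have not treated normalizations that also constrain $\beta$ or the multipliers, nor optimized the dependence of the constants on $n$.

Two questions remain when ties in the LP are broken by a favourable rule, such as a lexicographic one. For $\kappa_i=i^\gamma$, termination is guaranteed if $\gamma\le2/n$ and can fail under every rule if $\gamma>3/n$, but we do not know the critical exponent in between. We also do not know whether a power-law lower bound like (6) holds for a fixed set under such a rule.
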